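# Online Optimization with Finitely Many Inventories: A Toll-and-Pursuit Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the online trading of $N$ inventories with arbitrary capacities under per-slot allowances and rate limits. Revenues are concave, with marginal values that vary by a factor of at most $\theta$. Lin, Mo, Su and Chen found the optimal competitive ratio (CR) for $N\le\ln\theta+1$. For larger $N$ and general $\theta$, the best guarantee we know of is the ratio $\pi_\infty$ of Ma and Simchi-Levi, which does not depend on $N$ and is tight as $N\to\infty$. We give a deterministic algorithm whose CR is strictly below $\pi_\infty$ for every $N>\ln\theta+1$. In the worst case over capacities, it is exactly optimal for $\ln\theta+1<N\le2\ln\theta+1$. For larger $N$ it is within $2/(N(\ln\theta+1))$ of optimal, and within $O(N^{-3/2})$ when $\theta$ is bounded. This determines the $1/N$ term of the optimal CR. The exact optimum for $N>2\ln\theta+1$ is left open.

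## 1 INTRODUCTION

A seller holds $N$ inventories with capacities $C_i>0$ and trades them over an unknown number of slots. The problem OOIC-M of Lin et al. [1] is
$$
\max\sum_{i,t}g_{i,t}(v_{i,t})\quad\text{s.t.}\quad\sum_tv_{i,t}\le C_i,\qquad\sum_iv_{i,t}\le A_t,\qquad0\le v_{i,t}\le\delta_{i,t}.
$$
Slot $t$ reveals the allowance $A_t$, the rate limits $\delta_{i,t}$ and the revenue functions $g_{i,t}$. The seller must then fix the amounts $v_{i,t}$. Each $g_{i,t}$ is concave and differentiable, vanishes at $0$, and has derivative in a known interval, which we scale to $[1,\theta]$. We may assume $\delta_{i,t}\le A_t$.

The CR of an algorithm is the supremum of $OPT/ALG$ over inputs, with expected revenue used for randomized algorithms. Let $\mathrm{CR}^*(N,\theta)$ be the best CR achievable with known capacities, in the worst case over those capacities.

The main theorem of [1] gives the optimal CR $\ln\theta+1$ when $N\le\ln\theta+1$. Otherwise it gives $1/(1-e^{-1/(\ln\theta+1)})$. We study this second case.

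## 2 OUR APPROACH AND MAIN RESULTS

Our algorithm, Toll and Pursuit (T&P), keeps the two-step structure of [1] but divides the allowance by pricing it.

1. **Step-I.** Set a toll on the allowance, just high enough that the inventories' requests fit.
2. **Step-II.** Let each inventory separately track its own offline optimum, computed net of the tolls.

Let $\pi_\infty>1$ solve $\ln\frac{\pi}{\pi-1}+\frac{\ln\theta}{\pi}=1$. For an integer $d\ge2$, put $q=1-1/d$ and $\rho=d\ln(1/q)>1$. Write $\lfloor p\rfloor_q$ for the largest integer power of $q$ not exceeding $p$. Let $U_d>1$ solve
$$
\pi=1+\ln\theta+\int_0^1\big(1-\pi+p+(\pi-\rho)^+\lfloor p\rfloor_q\big)^+\frac{dp}{p^2}.\tag{1}
$$
The right side is continuous and nonincreasing in $\pi$, and diverges as $\pi\downarrow1$. Hence $U_d$ exists and is unique. With $H_n$ the $n$th harmonic number, define
$$
B_N=\max_{1\le m\le N}\frac{N+m\ln\theta}{N-m(H_N-H_m)},\qquad R_{d,k}=\frac{1+q^k\ln\theta}{1-kq^k/d},\qquad R_d=\max_{k=0,1,\dots}R_{d,k}.
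$$

**Theorem 1.** *Let $N>\ln\theta+1$. With equal capacities, no randomized algorithm has CR below $B_N$. With arbitrary capacities, suitable parameters give T&P the following guarantees.*

*(a) Its CR is at most $U_N$, and $U_N<\pi_\infty$.*

*(b) If $N\le2\ln\theta+1$, it attains*
$$
\mathrm{CR}^*(N,\theta)=B_N=\frac{N^2+N(N-1)\ln\theta}{N^2-N+1}.
$$

*(c) If $N>2\ln\theta+1$, then $U_N\le B_N+\dfrac{2}{N(\ln\theta+1)}$.*

*(d) As $N\to\infty$, its CR is at most $B_N+O(N^{-3/2})$, uniformly over capacities and over bounded $\theta$. Moreover,*
$$
\mathrm{CR}^*(N,\theta)=\pi_\infty-\frac{\pi_\infty}{2N\big(1+(1-1/\pi_\infty)\ln\theta\big)}+O(N^{-3/2}).\tag{2}
$$

Together, (b)–(d) and [1] give $\sup_{\theta\ge1}(\mathrm{CR}^*-B_N)=o(1/N)$. The approach also applies when there are many inventories but few compete in each slot.

**Theorem 2.** *Let $d\ge2$ be an integer, and suppose $\sum_i\delta_{i,t}\le dA_t$ in every slot. For every $N$ and all capacities, T&P has CR at most $U_d\le R_d+1/(8(d-1)^2)$. No randomized algorithm achieves a CR below $R_d$ for all $N$, even if each slot has at most $d$ positive rate limits.*

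For $N>\ln\theta+1$, the guarantees in [1], [2] and [3] do not depend on $N$. The smallest is $\pi_\infty$, obtained by Ma and Simchi-Levi [2] for linear revenues. Table 1 compares the bounds.

| $N$ | Lin et al. [1] | Ma and Simchi-Levi [2] | T&P | Lower bound $B_N$ |
|---|---|---|---|---|
| 3 | 2.541 | 2.310 | 2.143 | 2.143 |
| 10 | 2.541 | 2.310 | 2.257 | 2.245 |

*Table 1: Competitive ratios at $\theta=e$.*

More is known for fractional matching, where $\theta=1$. Buchbinder, Jain and Naor [7] obtain $1/(1-(1-1/d)^d)$ for arrivals of degree at most $d$. This equals $R_d$ at $\theta=1$, so part (a) does not improve that special case, although part (d) does for large $N$. For equal capacities and $\theta=1$, Feige [10] found the $1/N$ term, and Banerjee, Deo-Campo Vuong and Kleinberg [11] give the exact ratio. Formula (2) extends Feige's term to unequal capacities and to concave revenues that differ across inventories.

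We borrow several ideas. Step-II adapts CR-Pursuit [4], with the level-by-level bookkeeping used for free disposal [5, 6]. Geometric price steps appear in [7]. Our lower bounds are finite versions of known constructions [2, 7, 8, 9]. The main contribution is the upper bounds.

## 3 THE ALGORITHM T&P

The parameters are a target $c\in(0,1)$, a bonus rate $\eta$, and bounded functions $\psi_i\ge0$ on $[0,cθ]$ with $\int\psi_i\le1$. Throughout, $\lambda=1-c$ and $\eta\in\{0,\lambda/2\}$.

A *unit* is a triple $(i,t,u)$ with $u\in[0,\delta_{i,t}]$. Its price is $w=g'_{i,t}(u)$. We measure sets of units by length in $u$, summed over $i$ and $t$. Under a toll $\tau\ge0$, a unit *bids*
$$
a=cw-\tau+\eta\beta,\qquad\text{where }\beta=\min\{w-1,\tau\}.
$$
Bids are at most $c\theta$ and are nonincreasing in $u$.

Inventory $i$ keeps a profile $Y_i(z)$ over *levels* $z\in[0,c\theta]$, initially zero. At slot $t$, define
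$$
\Delta_i(z;\tau)=\min\big\{|\{u:a>z\}|,\ C_i-Y_i(z)\big\},\qquad v_i(\tau)=\int\Delta_i(z;\tau)\psi_i(z)\,dz.
$$

1. **Step-I.** Let $\tau_t$ be the least $\tau\ge0$ with $\sum_iv_i(\tau)\le A_t$.
2. **Step-II.** Sell $v_{i,t}=v_i(\tau_t)$ and add $\Delta_i(\cdot;\tau_t)$ to $Y_i$.

Bids are $1$-Lipschitz in $\tau$ and nonpositive for $\tau\ge\theta$. Thus $v_i(\tau)$ is continuous, $\tau_t$ exists, and the allowance is exhausted whenever $\tau_t>0$. The capacities and rate limits hold because $\int\psi_i\le1$.

From now on, $Y_i$ is the final profile. It equals the smaller of $C_i$ and the measure of the units of $i$ bidding above $z$, so it is nonincreasing.

A unit *fills* level $z$ if $u<\Delta_i(z;\tau_t)$. This implies $z<a$. Let $\mu_i$ be the measure $\psi_i(z)\,du\,dz$ on the filled (unit, level) pairs of inventory $i$, and let $\mu=\sum_i\mu_i$. Then $\mu_i$ gives slot $t$ mass $v_{i,t}$, and its $z$-marginal has density $Y_i\psi_i$.

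Fix an optimal solution $v^*$, and let $o$ be length measure on the units with $u\le v^*_{i,t}$. Let $Y_i^*(z)\le Y_i(z)$ be the $o$-measure of the units of $i$ bidding above $z$. Define
$$
\Gamma=\sum_t\tau_t\Big(A_t-\sum_iv^*_{i,t}\Big)+\int\big(\eta\beta+(-a)^+\big)\,do+\sum_i\int(Y_i-Y_i^*)\,dz.
$$
Every term of $\Gamma$ is nonnegative.

**Lemma 3.** *On every input,*
$$
ALG-c\,OPT\ge\Gamma+\sum_{i,t}\iint_{\rm filled}\big((w-\tau_t)\psi_i(z)-1\big)\,dz\,du.
$$

*Proof.* Each unit carries a load $\int_{\rm filled}\psi_i\,dz\in[0,1]$, and these loads integrate over $u$ to $v_{i,t}$. Since $g'_{i,t}$ is nonincreasing,
$$
ALG\ge\int w\,d\mu=\sum_t\tau_tA_t+\int(w-\tau)\,d\mu.
$$
Also $c\,OPT=\int(a+\tau-\eta\beta)\,do=\sum_t\tau_tA_t+\sum_i\int Y_i-\Gamma$. Subtract, using that $\int Y_i$ is the total area filled by the units of $i$. ∎

## 4 GUARANTEES FOR EVERY NUMBER OF INVENTORIES

In this section, assume $\sum_i\delta_{i,t}\le dA_t$, which always holds with $d=N$. Take $\eta=0$ and $\psi_i(z)=1/P(\lambda+z)$ for a common *price curve* $P$. Define
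$$
\ell(y,p)=\int_{\lambda<x<y}\big(1-p/P(x)\big)^+dx.
$$

**Lemma 4.** *Suppose $\int_\lambda^{\lambda+c\theta}dx/P(x)\le1$. Suppose also that for each $y\le1$ there is a real $p\le y$, with $p=1$ if $y=1$, such that*
$$
\ell(y+c\omega,p+\omega)\le(y-p)/d\qquad\text{for all }\omega\in[0,\theta-1].\tag{3}
$$
*Then T&P has CR at most $1/c$.*

*Proof.* In slot $t$, take $y=1-\tau_t$. A unit of price $1+\omega$ has $\lambda+a=y+c\omega$, and
$$
(w-\tau_t)\psi_i-1=(y-p)\psi_i-\big(1-(p+\omega)/P\big).
$$
So the slot contributes at least $(y-p)\big(\sum_iv_{i,t}-\sum_i\delta_{i,t}/d\big)$ to the sum in Lemma 3. This is nonnegative, because either $y=p=1$ or the allowance is exhausted. ∎

### 4.1 A self-similar price curve

*Proof of Theorem 1(a), and of the guarantee $U_d$ in Theorem 2.* Let $\zeta=(1-c\rho)^+\le\lambda$, and set
$$
Z(p)=\begin{cases}cp+\zeta\lfloor p\rfloor_q,&0<p<1,\\ cp+\lambda,&p\ge1.\end{cases}
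$$
Let $P(x)=\sup\{p:Z(p)\le x\}$ for $x>0$, and $P(x)=0$ for $x\le0$. Since $Z(p)-cp$ is nonnegative and nondecreasing,
$$
P(x+c\omega)\le P(x)+\omega\qquad(\omega\ge0).\tag{4}
$$
For $y=1$ or $y\le0$, take $p=y$. The left side of (3) then vanishes, by (4), $P(1)=1$ and $P(x)\le x/c$ for $x>0$.

Now let $0<y<1$. Let $P_0$ be the analogous inverse of $cp+\zeta\lfloor p\rfloor_q$ on all of $(0,\infty)$. Then $P\le P_0$ on $(0,1]$, and $P_0(qx)=qP_0(x)$. The latter makes $\int_{qy}^ydx/P_0$ independent of $y$. Evaluating it over one period gives
$$
\int_{qy}^y\frac{dx}{P}\ge\int_{qy}^y\frac{dx}{P_0}=c\ln\frac1q+\zeta(1-q)\ge\frac1d.
$$
Take $p=P(qy)$. By (4),
$$
\ell(y+c\omega,p+\omega)\le\int_{\lambda-c\omega<x<y}\Big(1-\frac{p+\omega}{P(x)+\omega}\Big)^+dx\le\int_{qy}^y\Big(1-\frac p{P(x)}\Big)dx\le\frac{y-p}d.
$$
This proves (3), and also $p\le y$.

The capacity integral is
$$
\int_\lambda^{\lambda+c\theta}\frac{dx}P=\int_0^\infty\min\{(Z(p)-\lambda)^+,c\theta\}\frac{dp}{p^2}=c(1+\ln\theta)+I,
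$$
where $I=\int_0^1(Z(p)-\lambda)^+dp/p^2$. By (1), it is at most $1$ exactly when $1/c\ge U_d$. So Lemma 4 gives the CR $U_d$.

Finally, $\pi_\infty$ solves (1) with $p+(\pi-\rho)^+\lfloor p\rfloor_q$ replaced by the strictly larger $\pi p$. Hence $U_d<\pi_\infty$. ∎

### 4.2 A closed-form estimate

Put $I_k=k/d-\lambda(q^{-k}-1)$. Direct calculation gives
$$
c(1+\ln\theta)+I_k=1-(q^{-k}-k/d)(1-cR_{d,k}),\qquad q^{-k}-k/d\ge1.\tag{5}
$$
If $c\rho\le1$, then $Z(p)/p^2$ integrates to $1/d$ on each $[q^j,q^{j-1}]$, $j\ge1$. In that case $I_k=\int_{q^k}^1(Z-\lambda)\,dp/p^2$.

**Lemma 5.** *$U_d\le R_d+\epsilon_d$, where $\epsilon_d=1/(8(d-1)^2)$.*

*Proof.* Let $1/c=R_d+\epsilon_d$. For $d\ge3$, the series $\rho=\sum_{j\ge0}d^{-j}/(j+1)$ gives $\rho\le1+2/(3d)\le1+q/d\le R_{d,1}$. For $d=2$, we have $\rho=2\ln2<4/3+1/8\le1/c$. Thus $c\rho\le1$.

If $Z-\lambda$ changes sign at some $q^k$ with $k\ge0$, then $I=I_k$. Otherwise it vanishes at some $p_0\in(q^{k+1},q^k)$ and equals $c(p-p_0)$ on that interval. Then
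$$
I-I_k\le\frac c2\Big(\frac{q^k}{p_0}-1\Big)^2,\qquad I-I_{k+1}\le\frac c2\Big(\frac{p_0}{q^{k+1}}-1\Big)^2.
$$
One of the two ratios is at most $q^{-1/2}\le1+1/(2(d-1))$. So $I\le I_j+c\epsilon_d$ for some $j$. Since $1-cR_{d,j}\ge c\epsilon_d$, identity (5) gives $c(1+\ln\theta)+I\le1$. ∎

### 4.3 The range $\ln\theta+1<N\le2\ln\theta+1$

*Proof of the upper bound in Theorem 1(b).* Take $d=N$. The stated ratio is $R_{N,1}$, so let $c=1/R_{N,1}$. Put
$$
f=1-\lambda/q=q-c\ln\theta.
$$
This decreases in $\theta$. Evaluating at $\ln\theta=N-1$ and $\ln\theta=(N-1)/2$ gives
$$
0\le f\le\frac{N-1}{N^2+1},\qquad c=\frac1N+qf\le\frac{2(N^2-N+1)}{N(N^2+1)}\le\frac{2N}{N^2+1}.\tag{6}
$$

*Case 1: $f>\lambda/N$.* By (6), this forces $N\ge3$ and $c<1/2$, so $c\rho<1$. Use the curve of Section 4.1. Since $f>c/N\ge c(\rho-1)$,
$$
Z(q)=q\big(1-c(\rho-1)\big)\ge\lambda.
$$
Since $\rho\ge1+1/(2N)$, (6) also gives $c(1-\rho q)\le c(N+1)/(2N^2)\le1/N-f$. Therefore
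$$
Z(q^-)=q\big(q+c(1-\rho q)\big)\le\lambda.
$$
Thus $I=I_1$, and the capacity integral equals $1$ by (5).

*Case 2: $f\le\lambda/N$.* Let $P=q$ on $(\lambda,q]$, $P=1$ on $(q,1]$, and $P(x)=1+(x-1)/c$ for $x>1$. The capacity integral is $f+1/N+c\ln\theta=1$. Condition (3) is immediate for $y=1$.

For $y=q+b$ with $c/N\le b<1/N$, take $p=q$. Only $x>q$ contributes to $\ell$. Substituting $x=y+c\omega-s$ gives
$$
\ell(y+c\omega,q+\omega)\le\int_0^{b+c\omega}\big(1/N-\min\{\omega,s/c\}\big)^+ds.
$$
For $\omega\le1/N$, this equals $b/N-\omega(b-c/N)-c\omega^2/2$. For $\omega>1/N$, it equals $c/(2N^2)$. Both are at most $b/N$.

For smaller $y$, write $y=q+c/N-c\omega_0$ with $\omega_0>0$, and take $p=q-\omega_0$. With $\omega'=\omega-\omega_0$, condition (3) reads
$$
\ell(q+c/N+c\omega',\,q+\omega')\le c/N^2+\lambda\omega_0/N.
$$
For $\omega'\ge0$, this follows from the case $b=c/N$. For $\omega'<0$, the range $x>q$ contributes $c(1/N+\omega')^+(1/N-\omega')\le c/N^2$. The range $x\le q$ contributes at most $f\omega_0\le\lambda\omega_0/N$. Lemma 4 now applies. ∎

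## 5 LOWER BOUNDS

Give every inventory capacity $1$, and consider random inputs with two phases.

In the first phase, each slot has price $1$ and allowance $1$. Its rate limit is $1$ on a set of surviving inventories and $0$ elsewhere. After the slot, a uniformly random member of that set is eliminated.

In the second phase, the prices $\theta^{j/J}$, $j=0,\dots,J$, are offered in order. Each price is offered to each of the $m$ survivors in a separate slot, with allowance and rate limit $1$. The input stops at random, so that price $w$ is reached with probability $1/w$. As $J\to\infty$, the expected last price tends to $1+\ln\theta$.

The offline solution earns $1$ from each eliminated inventory and the last price from each survivor. For an online algorithm, stock carried into the second phase earns at most $1$ per unit in expectation. Hence
$$
\mathbb E\,ALG\le m+\mathbb E[\text{amount sold from eliminated inventories}].\tag{7}
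$$
The ratio $\mathbb E\,OPT/\mathbb E\,ALG$ bounds the CR of any randomized algorithm from below.

*Proof of the lower bound in Theorem 1.* Offer each first-phase slot to all survivors, until $m$ remain. When $n$ survive, each is eventually eliminated with conditional probability $1-m/n$. By (7),
$$
\mathbb E\,ALG\le m+\sum_{n=m+1}^N(1-m/n)=N-m(H_N-H_m),
$$
while $\mathbb E\,OPT\to N+m\ln\theta$. This proves the bound $B_N$. The choice $m=N-1$ gives $R_{N,1}$ and completes part (b). ∎

*Proof of the lower bound in Theorem 2.* Start with $d^k$ inventories. In each round $j=0,\dots,k-1$, partition the survivors into groups of $d$ and give each group one slot. A participant in round $j$ is eventually eliminated with conditional probability $1-q^{k-j}$. By (7),
$$
d^{-k}\,\mathbb E\,ALG\le q^k+\sum_{j<k}\frac{q^j}d(1-q^{k-j})=1-\frac{kq^k}d,
$$
while $d^{-k}\,\mathbb E\,OPT\to1+q^k\ln\theta$. ∎

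*Proof of Theorem 1(c).* Take $d=N$ and $c=1/R_N$, and let $k$ attain $R_N$. By (5), $k$ maximizes $I_k$. Since $I_k-I_{k-1}=(1-\lambda q^{-k})/N$, we get $1-q^k\le c$. This also holds when $k=0$.

Draw uniformly with replacement from $N$ objects, and let $m_j$ count those undrawn after $j$ draws. Then $\mathbb E\,m_j=Nq^j$. For $h(m)=m(H_N-H_m)$, one draw gives
$$
\mathbb E[h(m_{j+1})\mid m_j]\ge q\,h(m_j)+(m_j-1)/N,
$$
with equality unless $m_j=0$. Iterating,
$$
\mathbb E\,h(m_k)\ge kq^{k-1}-(1-q^k)=kq^k-\Pi,
$$
where $\Pi=\Pr[\mathrm{Bin}(k,1/N)\ge2]\le(1-q^k)^2\le c^2$.

The inequality $B_N(N-h(m))\ge N+m\ln\theta$ holds for $0\le m\le N$. Average it over $m=m_k$ and use $kq^k/N\le1/e$:
$$
B_N\ge\frac{1+q^k\ln\theta}{1-kq^k/N+\Pi/N}\ge R_N-\frac{1.6}{NR_N}.
$$
Now $R_N\ge\ln\theta+1$. Also $\ln\theta+1<(N+1)/2$ implies $\epsilon_N\le3/(8N(\ln\theta+1))$. Lemma 5 finishes the proof. ∎

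## 6 THE OPTIMAL $1/N$ TERM

We now prove Theorem 1(d). We show that an input is either easy or has an almost determined total profile $\sum_iY_i$. In the second case, finite $N$ yields a revenue surplus of relative order $1/N$. An adversary can shrink this surplus by abandoning the large inventories first. We offset this with a small tilt of each $\psi_i$ that depends on $C_i$.

### 6.1 An inequality for unequal capacities

**Lemma 6.** *Let $\kappa_i>0$ satisfy $\sum_i\min\{\kappa_i,2\}=N$. Let $r>0$, $x_i=\kappa_i/r$, $\phi_i=\min\{\kappa_i,3\}$ and $\gamma_i\in[0,2]$. Let $\mathbb E$ average over $i$ with probability weights at most $x_i/N$. Then*
$$
\mathbb E\big[\gamma\min\{x,4\}+(1-\gamma)\phi\big]\ge1-2|\mathbb E\gamma-1|.
$$

*Proof.* Let $G(\kappa)\ge0$ be affine in $\min\{\kappa,2\}$. Then $\mathbb E[G/x]\le N^{-1}\sum_iG(\kappa_i)=G(1)$. We will choose $G$ and $b$ so that $G(1)\le2$, $|1+G(1)-b|\le2$, and, for all $\kappa>0$,
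$$
\text{(i) }\ \phi+G/x\ge b,\qquad\text{(ii) }\ 2x-\phi+G/x\ge2+2G(1)-b.
$$
The right side of (ii) is then at most $5$, so $2x$ may be replaced by $2\min\{x,4\}$. Weighting (i) by $1-\gamma/2$ and (ii) by $\gamma/2$, and averaging, proves the lemma.

*Case $r\le1$.* Put $\alpha=r/(1+r)$, $G=(2-\min\{\kappa,2\})/(1+r)$ and $b=2\sqrt{2\alpha}-\alpha\in[0,3/2]$. Then $G/x\ge2\alpha/\kappa-\alpha$. Inequality (i) follows from AM–GM for $\kappa\le3$ and is trivial otherwise. Using $\phi\le\kappa$ and AM–GM, the left side of (ii) plus $b$ is at least
$$
2\sqrt{\tfrac2{1+r}}\big(\sqrt r+\sqrt{2-r}\big)-2\alpha\ge4-2\alpha=2+2G(1).
$$

*Case $1\le r\le3$.* Put $\alpha=\min\{1,3-r\}$, $rG=\alpha^2+(3-2\alpha)\min\{\kappa,2\}$ and $b=3$. For $\kappa\le2$, (i) reduces to $\kappa+\alpha^2/\kappa\ge2\alpha$. For $\kappa\ge2$, it follows from $rG\ge3$. Inequality (ii) says that
$$
D(\kappa)=\frac2r\big(\kappa-rG(1)\big)-\phi+\frac{rG(\kappa)}\kappa+1\ge0.
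$$
If $r\ge2$, then $D$ is nonincreasing on $(0,3]$. It is nondecreasing on $[3,\infty)$, since $rG\le6$. Its minimum is $D(3)=(3-r)^2(r-2)/(3r)\ge0$.

If $r\le2$, then $rG=1+\min\{\kappa,2\}$. For $\kappa\ge2$, $D$ is at least its value at $r=2$. For $\kappa\le2$, we have $D\ge\kappa+1/\kappa-2\ge0$.

*Case $r\ge3$.* Put $G=\min\{\kappa,2\}$ and $b=3$. For $\kappa\le2$, we have $G/x=r\ge3$, which gives both inequalities. For $\kappa\ge2$, (i) holds because $\phi+6/\kappa\ge3$, and (ii) holds because $2x+2/x-3\ge1$. ∎

### 6.2 Parameters

Fix a bound on $\theta$, and put $\varepsilon=N^{-1/2}$. A constant $K$ will be chosen last. We take $N$ large, with $K\varepsilon\le1$. Until $K$ is chosen, implied constants depend only on the bound on $\theta$.

Let $c=1/\pi_\infty+O(1/N)$ be the solution near $1/\pi_\infty$ of
$$
\ln\frac1\lambda+c\ln\theta=1+\frac{(1-K\varepsilon)c}{2\lambda N}.\tag{8}
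$$
Then $c$ is bounded away from $0$. Also $\lambda>1/3$, because $1-1/\pi_\infty\ge1/e$.

Choose $s>0$ with $\sum_i\min\{C_i/s,2\}=N$, and put $\phi_i=\min\{C_i/s,3\}$. Run T&P with $\eta=\lambda/2$ and $\psi_i=1/Q+h_i$, where
$$
Q(z)=\max\{\lambda+z,\,z/c\},\qquad h_i(z)=\frac1{2\lambda N}\Big((\phi_i-1+K\varepsilon)\frac c\varepsilon\mathbf 1_{z\le\varepsilon}-\phi_i\mathbf 1_{z\le c}\Big).
$$
Then $\psi_i=(1+O(\varepsilon))/Q>0$, and $\int\psi_i=1$ by (8). Note that $Q(z)=\lambda+z$ on $[0,c]$.

Lemma 3 gives $ALG-c\,OPT\ge\Gamma+S+X$, where
$$
S=\sum_iS_i,\qquad S_i=\int\big(w-\tau-Q(z)\big)\,d\mu_i,\qquad X=\sum_i\int QY_ih_i\,dz.
$$
Both $\lambda+a$ and $a/c$ are at most $w-\tau-\eta\beta$, and $Q$ has slope at least $1$. So on filled pairs,
$$
w-\tau-Q(z)\ge\eta\beta+(a-z)\ge0.\tag{9}
$$
Our goal is $\Gamma+S+X\ge0$. Put $W=\sum_iY_i$ and $M=c^{-1}\int_0^cQW\,dz$. We may assume $M>0$, since otherwise $X=0$. Write $\xi_t=c-\tau_t$ for the bid of a price-$1$ unit in slot $t$.

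### 6.3 The shape of hard inputs

**Lemma 7.** *If $f$ is $L$-Lipschitz on $\mathbb R$ and vanishes outside $(0,c)$, then*
$$
\int|f(\xi)-f(z)|\,d\mu_i=O(LS_i),\tag{10}
$$
$$
\sum_tA_tf(\xi_t)=\int\frac{fW}Q\,dz+O\big(L(S+M/N)\big).\tag{11}
$$
*Moreover,*
$$
\int_0^c|QW-M|\,dz=O(\Gamma+S+M/N).\tag{12}
$$

*Proof.* Every unit satisfies $|f(a)-f(\xi)|\le2L\beta$. Indeed, if $\beta=w-1$, then $0\le a-\xi\le\beta$. If $\beta=\tau$, then $a\ge\xi=c-\beta$, so both values have modulus at most $L\beta$. Together with (9), this proves (10).

A slot with $f(\xi_t)\ne0$ exhausts its allowance, so $\sum_tA_tf(\xi_t)=\int f(\xi)\,d\mu$. By (10), this is $\sum_i\int fY_i\psi_i+O(LS)$. Since $|f(z)|\le Lz$, we have $|fh_i|=O(L/N)$. This proves (11).

Next, use $|f(\xi_t)|\le L\tau_t$ and the three terms of $\Gamma$ in turn. Up to errors $O(L\Gamma)$, the sum $\sum_tA_tf(\xi_t)$ equals $\int f(\xi)\,do$, then $\int f(a)\,do=\int f'\sum_iY_i^*\,dz$, and then $\int f'W\,dz$. Comparing with (11),
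$$
\int(f'-f/Q)\,W\,dz=O\big(L(\Gamma+S+M/N)\big).
$$
Take $f=QF$ on $[0,c]$, where $F(0)=0$ and $F'$ is the sign of $QW-M$ minus the mean of that sign. Then $F(c)=0$ and $L=O(1)$. The left side is $\int F'QW=\int|QW-M|$, which proves (12). ∎

Let $\bar Y_i=\varepsilon^{-1}\int_0^\varepsilon Y_i$ and $\bar W=\sum_i\bar Y_i$. Since each $Y_i$ is nonincreasing, $|X|=O(\bar W/N)$. By (12), $\bar W=O(M+(\Gamma+S)/\varepsilon)$. Hence
$$
|X|=O(M/N)+O(\varepsilon)(\Gamma+S).
$$
The goal follows if $\Gamma+S$ exceeds a sufficiently large constant times $M/N$. So assume from now on that $\Gamma+S=O(M/N)$. Then (11) and (12) give
$$
\bar W=(1+O(\varepsilon))\frac M\lambda,\qquad\sum_tA_tf(\xi_t)=M\int\frac f{Q^2}\,dz+O(LM/N).\tag{13}
$$

Let $\mathbb E$ average over $i$ with weights $\bar Y_i/\bar W$. Define
$$
x_i=\frac{NC_i}{\bar W},\qquad\gamma_i=\frac1{\lambda c\bar Y_i}\int_0^cQY_i\,dz,
$$
with $\gamma_i=0$ if $\bar Y_i=0$. Chebyshev's integral inequality on $[0,\varepsilon]$, together with $Y_i\le\bar Y_i$ beyond $\varepsilon$, gives $\gamma_i\le(1+\lambda)/(2\lambda)\le2$. By (13), $\mathbb E\gamma=1+O(\varepsilon)$. The definition of $h_i$ gives
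$$
X=\frac{c\bar W}{2N}\Big(\mathbb E[(1-\gamma)\phi]-1+K\varepsilon+O(\varepsilon)\Big).\tag{14}
$$

### 6.4 The surplus

**Lemma 8.** *If $\Gamma+S=O(M/N)$, then*
$$
S\ge\frac{c\bar W}{2N}\Big(\mathbb E[\gamma\min\{x,4\}]-O(\varepsilon)\Big).
$$

*Proof.* Let $z_i=\sup(\{z\in[0,c]:Y_i(z)=C_i\}\cup\{0\})$, and define the cutoff
$$
k_i(z)=\big(\min\{1,\ z/\varepsilon,\ (z_i-z)/\varepsilon\}\big)^+.
$$
Then $Y_i=C_i$ wherever $k_i>0$. We first show
$$
\sum_i\int_0^c(1-k_i)Y_i\,dz=O(\varepsilon M).\tag{15}
$$
The ranges $z\le\varepsilon$ and $|z-z_i|\le\varepsilon$ contribute at most $3\varepsilon\bar W$ in total. If $z_i<c$, no level above $z_i$ ever becomes full, so each unit of $i$ fills all of $(z_i,a)$. By (9),
$$
S_i\ge(\inf\psi_i)\int_{z_i}^c(z-z_i)Y_i\,dz.
$$
Thus the ranges $z>z_i+\varepsilon$ contribute $O(S/\varepsilon)=O(\varepsilon M)$. This proves (15).

Put $\sigma_i=\min\{x_i,4\}\bar W/N\le C_i$ and $\Lambda_i=\sigma_ik_iQ^2/M$, extended by zero outside $(0,c)$. Then $\Lambda_i=O(1/N)$, and $\Lambda_i$ is $O(\varepsilon)$-Lipschitz.

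Consider a unit of $i$ with $\Lambda=\Lambda_i(\xi)>0$. On its filled levels, $w-\tau-Q(z)$ is nonnegative and decreases at rate at least $1$. Where it is below $\Lambda$, we have $Q(z)\ge1-\tau-\Lambda=Q(\xi)-\Lambda$. Therefore
$$
\int_{\rm filled}\big(\Lambda-(w-\tau-Q(z))\big)\psi_i\,dz\le(1+O(\varepsilon))\frac{\Lambda^2}{2Q(\xi)}.
$$
Integrate over units, using $\delta_{i,t}\le A_t$, and using (9) for the units with $\Lambda=0$:
$$
S_i\ge\int\Lambda_i(\xi)\,d\mu_i-(1+O(\varepsilon))\sum_{t:\,0<\xi_t<c}A_t\frac{\Lambda_i(\xi_t)^2}{2Q(\xi_t)}.
$$

By (10), the first term equals $(1+O(\varepsilon))\frac{\sigma_i}M\int k_iQY_i+O(\varepsilon S_i)$. The function $\Lambda_i^2/(2Q)$ is $O(\varepsilon/N)$-Lipschitz. So by (13), the sum over $t$ equals
$$
\frac{\sigma_i^2}{2M}\int k_i^2Q+O(\varepsilon M/N^2)\le\frac{\sigma_i}{2M}\int k_iQY_i+O(\varepsilon M/N^2).
$$
Sum over $i$ and remove the cutoffs by (15), using $\sigma_i=O(M/N)$:
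$$
S\ge\sum_i\frac{\sigma_i}{2M}\int_0^cQY_i\,dz-O(\varepsilon M/N).
$$
The definitions of $\sigma_i$ and $\gamma_i$, together with (13), give the claim. ∎

*Proof of Theorem 1(d).* Apply Lemma 6 with $\kappa_i=C_i/s$ and $r=\bar W/(sN)$. The weights satisfy $\bar Y_i/\bar W\le x_i/N$, as required. With (14) and Lemma 8,
$$
S+X\ge\frac{c\bar W}{2N}\big(K\varepsilon-O(\varepsilon)\big).
$$
The implied constant does not depend on $K$, so a large fixed $K$ makes this nonnegative. Hence T&P has CR at most $1/c$. The left side of (8) has derivative $1/\lambda+\ln\theta$ in $c$. Expanding around $1/\pi_\infty$ shows that $1/c$ equals the right side of (2).

For the matching lower bound, write $y=m/N$. The trapezoid rule gives $H_N-H_m\ge\ln(1/y)-\frac12(\frac1m-\frac1N)$. Therefore
$$
B_N\ge\frac{1+y\ln\theta}{1+y\ln y+(1-y)/(2N)}.
$$
The function $(1+y\ln\theta)/(1+y\ln y)$ has value $\pi_\infty$ and derivative zero at $y=1-1/\pi_\infty$. Taking $m=\lceil(1-1/\pi_\infty)N\rceil$ gives
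$$
B_N\ge\pi_\infty-\frac{\pi_\infty}{2N\big(1+(1-1/\pi_\infty)\ln\theta\big)}-O(N^{-2}).\qquad∎
$$

## 7 CONCLUDING REMARKS

Pricing the allowance lets the divide-and-conquer structure of [1] benefit from every finite value of $N$. It roughly doubles the range of $N$ in which the optimal CR is known for arbitrary capacities. Elsewhere it determines the optimal CR up to $o(1/N)$, uniformly in $\theta$. We do not know whether $\mathrm{CR}^*(N,\theta)=B_N$ for all $N>2\ln\theta+1$. It also remains open to find the optimal CR for a given unequal capacity vector.

## REFERENCES

[1] Q. Lin, Y. Mo, J. Su, M. Chen. Competitive online optimization with multiple inventories: a divide-and-conquer approach. *POMACS* and *SIGMETRICS*, 2022. arXiv:2202.02975.

[2] W. Ma, D. Simchi-Levi. Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios. *Operations Research*, 2020. arXiv:1905.04770.

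[3] B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, D. H. K. Tsang. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. *POMACS*. arXiv:2010.00412.

[4] Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, Y. Xiao. Competitive online optimization under inventory constraints. *POMACS*, 2019. arXiv:1901.09161.

[5] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, M. Pál. Online ad assignment with free disposal. *WINE*, 2009.

[6] N. Devanur, Z. Huang, N. Korula, V. Mirrokni, Q. Yan. Whole-page optimization and submodular welfare maximization with online bidders. *ACM TEAC*, 2016.

[7] N. Buchbinder, K. Jain, J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. *ESA*, 2007.

[8] Y. Azar, A. Litichevskey. Maximizing throughput in multi-queue switches. *Algorithmica*, 2006.

[9] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.

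[10] U. Feige. Tighter bounds for online bipartite matching. arXiv:1812.11774.

[11] S. Banerjee, R. N. Deo-Campo Vuong, R. Kleinberg. Water-filling is universally minimax optimal. arXiv:2603.26893, 2026. See also their follow-up, arXiv:2612.04735.
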